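\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hm}{\mathcal{H}}

\title{A sharp extension of a result about sum aggregators using the decoupling theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The decoupling theorem for the moment curve is used to determine the Borel sets $\X\subset\R^d$ for which a generic analytic neural network has a sum aggregator that is injective on all finite multisets of $\X$. They are exactly the sets whose Cartesian powers all have Hausdorff dimension zero. For these sets one neuron suffices, and for the others no depth or width does.
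\end{abstract}

\section{Introduction}

The analysis of graph isomorphism networks in \citep{xu2018how} rests on encoding a multiset $X$ of elements of a set $\X$ by the sum aggregator $h(X)=\sum_{x\in X}f(x)$. The multisets there have bounded size. That restriction is removed in \citep[Theorem~2.2]{sarkar}, whose content is as follows.

\begin{theorem}
\label{thm:old}
If $\X$ is countable, then some $f:\X\to\R$ has a sum aggregator $h$ that is injective on the finite multisets of $\X$. Consequently, every function of such multisets factors through $h$.
\end{theorem}

The proof uses logarithms of primes, an encoding that also appears in \citep{wagstaff}. The strongest later form known to us is in \citep[Theorem~3.3]{amir}. If $\X\subset\R^d$ is countable and $\sigma$ is analytic and not a polynomial, then $f$ can be almost any neuron $\sigma(w\cdot x+b)$. This is stated for each bound on the size, and so it holds for all sizes at once; see also \citep{bravo}. For $\X=\R^d$ and size at most $n$, the same theorem shows that $2nd+1$ generic neurons suffice, while any continuous $f$ needs $nd$ coordinates \citep{joshi}.

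These results do not say how far countability can be relaxed. The method of \citep{amir} applies to $\sigma$-subanalytic sets, which are countable when they have dimension zero. The lower bounds in \citep{joshi,syed} are topological, and for a Cantor set there is no topological obstruction: it is homeomorphic to a set of reals that is linearly independent over $\mathbb{Q}$ \citep{vonneumann}, and this homeomorphism is a valid $f$.

In this note we find the exact hypothesis under which the $f$ of Theorem~\ref{thm:old} can be a generic analytic network. It is strictly weaker than countability, and it does not depend on the activation, the depth or the widths. We also extend both the $2nd+1$ bound and, for generic one-layer networks, the $nd$ bound to all Borel sets. The harder direction is necessity, for which we use the decoupling theorem of Bourgain, Demeter and Guth \citep{bdg}.

\section{Main result}
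\label{sec:main}

Throughout, $\X\subset\R^d$ is nonempty, and $\sigma:\R\to\R$ is real analytic and not a polynomial, for example the sigmoid, $\tanh$, softplus or $\sin$. We write $\Q$ for the set of finite multisets of $\X$, and $\Q_n$ for those of size at most $n$. Sizes and sums count multiplicity.

We write $\dim$ for Hausdorff dimension and $\Hm^\beta$ for Hausdorff measure, and use the following standard facts \citep{mattilabook}. Dimension is countably stable and is not increased by locally Lipschitz maps. One has $\dim(A\times\R^l)\le\dim A+l$, and $\dim (A\times B)\ge\dim A+\dim B$ for nonempty Borel sets. Call a measure $\mu$ \emph{$\alpha$-Frostman} if every ball of radius $r>0$ has measure at most $r^\alpha$. A Borel set of dimension greater than $\alpha>0$ contains a compact set of dimension greater than $\alpha$, and this carries a nonzero $\alpha$-Frostman measure.

\begin{definition}
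The set $\X$ is \emph{thin} if $\dim\X^n=0$ for every $n\ge1$, where $\X^n$ is the Cartesian power.

A \emph{network} $f_\theta$ on $\R^d$ is a composition of $L\ge1$ layers $x\mapsto\sigma(Wx+b)$, with $\sigma$ applied to each coordinate, optionally followed by an affine map. Its \emph{architecture} is the list of shapes of these maps, and $\theta\in\R^P$ lists all their weights and biases. Its sum aggregator is $h_\theta(X):=\sum_{x\in X}f_\theta(x)$.
\end{definition}

\begin{theorem}
\label{thm:main}
Fix any architecture, for instance a single neuron.
\begin{enumerate}[(a)]
\item If $\X$ is thin, then $h_\theta$ is injective on $\Q$ for all $\theta\in\R^P$ outside a set of dimension at most $P-1$. For these $\theta$, every function $g:\Q\to\mathcal{Y}$, with $\mathcal{Y}$ any set, equals $\phi\circ h_\theta$ for some $\phi$.
\item If $\X$ is Borel and not thin, then there is an $n$, depending only on $\X$ and the architecture, such that for almost every $\theta$ the function $h_\theta$ is not injective on $\Q_n$.
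\end{enumerate}
\end{theorem}

Countable sets are thin, so (a) contains Theorem~\ref{thm:old}. The Cantor set $\{\sum_{j\ge1}e_j2^{-j^2}:e_j\in\{0,1\}\}$ is thin because it has box dimension zero. So is the union of its rational translates, which has continuum many points in every interval.

Part (b) applies to every Borel set of positive dimension, however small. It even applies to the Liouville numbers, which have dimension zero: every real is a sum of two of them \citep{erdos}, so they are not thin. One cannot replace ``almost every'' by ``every'' in (b). Indeed, there is a compact set $A\subset(0,\infty)$ of dimension one that is linearly independent over $\mathbb{Q}$ \citep{mathe}, and the neuron $e^x$ has an injective sum aggregator for $\X=\log A$.

We prepare the proof with four lemmas. The second is a version of the finite witness theorem of \citep{amir} for arbitrary sets, in the spirit of \citep{sauer}.

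\begin{lemma}
\label{lem:indep}
Let $x_1,\dots,x_n\in\R^d$ be distinct.
\begin{enumerate}[(i)]
\item The $n+nd$ functions $\sigma(w\cdot x_i+b)$ and $w_l\,\sigma'(w\cdot x_i+b)$ of $(w,b)\in\R^{d+1}$ are linearly independent.
\item For any architecture, the $n$ functions $\theta\mapsto f^1_\theta(x_i)$ are linearly independent, where $f^1_\theta$ is the first coordinate of $f_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A linear relation in (i) is a functional $\Lambda(u)=\sum_i\big(c_iu(x_i)+v_i\cdot\nabla u(x_i)\big)$ that vanishes on every $u(x)=\sigma(w\cdot x+b)$. Applying $\partial_w^\kappa$ at $w=0$ gives $\sigma^{(|\kappa|)}(b)\Lambda(x^\kappa)=0$ for all $b$ and all multi-indices $\kappa$. No derivative of $\sigma$ is identically zero, so $\Lambda$ vanishes on all polynomials. The values and gradients of a polynomial at distinct points can be prescribed freely, so all $c_i$ and $v_i$ are zero.

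For (ii), let $c\in\R^n$ be nonzero. By (i), the analytic function $\prod_{i<j}\big(\sigma(w\cdot x_i+b)-\sigma(w\cdot x_j+b)\big)$ is not identically zero, so one neuron can separate any finite set of points. Choose the first $L-1$ layers in turn so that the images $y_i$ of the $x_i$ are distinct. By (i), we can choose the first neuron of layer $L$ with $\sum_ic_i\sigma(w\cdot y_i+b)\ne0$. If there is a final affine map, let its first coordinate copy this neuron. Then $\sum_ic_if_\theta^1(x_i)\neq0$.
\end{proof}

\begin{lemma}
\label{lem:witness}
Let $G:\R^k\times\R^P\to\R$ be analytic, and let $A\subset\R^k$ be any set with $G(z,\cdot)\not\equiv0$ for all $z\in A$. Then the set of $(\theta_1,\dots,\theta_m)$ for which some $z\in A$ satisfies $G(z,\theta_1)=\dots=G(z,\theta_m)=0$ has dimension at most $\dim A+m(P-1)$.
\end{lemma}

\begin{proof}
Suppose $z\in A$ and $G(z,\theta)=0$. By analyticity, some derivative of $G(z,\cdot)$ at $\theta$ is nonzero. Taking one of least order, we see that $(z,\theta)$ lies in one of the countably many sets
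\[
\{\partial_\theta^\kappa G=0,\ \partial_{\theta^j}\partial_\theta^\kappa G\ne0\},
\]
where $\theta^j$ is a coordinate of $\theta$. By the implicit function theorem, each of these is covered by countably many graphs that express $\theta^j$ as a smooth function of $z$ and the other $P-1$ coordinates. Applying this to each of $\theta_1,\dots,\theta_m$ covers the set in the statement by countably many locally Lipschitz images of subsets of $A\times\R^{m(P-1)}$.
\end{proof}

The next lemma is proved in Section~\ref{sec:slicing}.

\begin{lemma}[Slicing lemma]
\label{lem:slicing}
Let $B\subset\R^k$ be a closed ball, $I$ a compact interval, and $F$ a real $C^\infty$ function on a neighborhood of $B\times I$. Suppose that for some $N\ge1$ and $c>0$,
\begin{equation}
\label{eq:jets}
\max_{0\le j\le N}|\partial_t^jF(z,t)-\partial_t^jF(z',t)|\ge c|z-z'|
\end{equation}
for all $z,z'\in B$ and $t\in I$. Let $E\subset B$ be compact and $0<\beta<\dim E-1$. Then for almost every $t\in I$, the set of $u\in\R$ with $\Hm^\beta(\{z\in E:F(z,t)=u\})>0$ has positive Lebesgue measure.
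\end{lemma}

For $z=(x_1,\dots,x_n)\in(\R^d)^n$ and $\omega=(w,b)\in\R^{d+1}$, put $H(z,\omega):=\sum_i\sigma(w\cdot x_i+b)$.

\begin{lemma}
\label{lem:neuron}
Let $E\subset(\R^d)^n$ be a compact set of tuples with distinct entries, and let $0<\beta<\dim E-1$. Write $E_{\omega,u}:=\{z\in E:H(z,\omega)=u\}$. Then for almost every $\omega$, the set of $u$ with $\Hm^\beta(E_{\omega,u})>0$ has positive Lebesgue measure.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of $\omega$ with this property. An open set containing one fiber $E_{\omega,u}$ contains all nearby fibers, so the Hausdorff content $\Hm^\beta_\infty(E_{\omega,u})$ is upper semicontinuous in $(\omega,u)$. Content and measure have the same null sets, so $\Omega$ is Borel.

By compactness, there is a $z_0\in E$ such that $\dim(E\cap B)=\dim E$ for every ball $B$ centered at $z_0$. Let $k=nd$. By Lemma~\ref{lem:indep}(i), the $k$ first-order partial derivatives $\partial_iH(z_0,\cdot)$ in the variable $z$ are linearly independent. So there are $\omega_1,\dots,\omega_k$ such that the analytic function
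\[
\omega\mapsto\det\big[\partial_iH(z_0,\omega+\omega_l)\big]_{1\le i,l\le k}
\]
is nonzero at $0$, and hence almost everywhere. Choose a polynomial curve $\Gamma:\R\to\R^{d+1}$ with $\Gamma(l)=\omega_l$ for $l=1,\dots,k$.

Fix an $\omega$ at which the determinant is nonzero, and put $F(z,t):=H(z,\omega+\Gamma(t))$. The analytic functions $\partial_iF(z_0,\cdot)$ are linearly independent, so their Wronskian is nonzero outside a discrete set. At $t_0$, this Wronskian is the Jacobian determinant at $z_0$ of the map
\[
z\mapsto\big(\partial_t^jF(z,t_0)\big)_{0\le j<k}.
\]
Suppose it is nonzero. On a small product $B\times I$ centered at $(z_0,t_0)$, the Jacobian matrix differs from its value at the center by less than half the least singular value there. Integrating along segments gives (\ref{eq:jets}) on $B\times I$ with $N=k$. Lemma~\ref{lem:slicing}, applied to $E\cap B$, shows that $\omega+\Gamma(t)\in\Omega$ for almost every $t\in I$. Countably many such intervals cover almost all of $\R$.

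Thus $\omega+\Gamma(t)\in\Omega$ for almost every pair $(\omega,t)$. By Fubini's theorem, this holds for some fixed $t$ and almost every $\omega$. Hence $\Omega$ has full measure.
\end{proof}

We first treat one layer and bounded size. For $\X=\R^d$, the two thresholds below are $2nd$ and $nd$.

\begin{theorem}
\label{thm:bounded}
Let $f_\theta(x)=\sigma(Wx+b)$ be a single layer of $m$ neurons.
\begin{enumerate}[(a)]
\item If $m>\dim\X^{2n}$, then $h_\theta$ is injective on $\Q_n$ for almost every $\theta$.
\item If $\X$ is Borel and $m<\dim\X^n$, then for almost every $\theta$ there are two distinct multisets of size $n$ on which $h_\theta$ agrees.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), fix $n_1,n_2\le n$. Let $A$ be the set of $(z,z')\in\X^{n_1}\times\X^{n_2}$ that represent distinct multisets, and let $G(z,z',\omega):=H(z,\omega)-H(z',\omega)$. By Lemma~\ref{lem:indep}(i), Lemma~\ref{lem:witness} applies with $P=d+1$. So the parameters that produce a collision between these sizes form a set of dimension at most $\dim\X^{2n}+md<m(d+1)$, which is null.

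For (b), consider the sets $\X^j\cap(B_1\times\dots\times B_j)$, where $j\le n$ and the $B_i$ are disjoint closed balls with rational centers and radii. Their images under the maps that repeat and permute entries cover $\X^n$. So one of them contains a compact set $E$ with $\dim E>m$. Distinct points of $E$ represent distinct multisets of size $j$, and adding $n-j$ common elements makes the size $n$.

It therefore suffices to show, by induction on $m\ge0$, that for every compact $E\subset B_1\times\dots\times B_j$ with $\dim E>m$ and almost every $(\omega_1,\dots,\omega_m)$, the map
\[
z\mapsto\big(H(z,\omega_1),\dots,H(z,\omega_m)\big)
\]
is not injective on $E$. The parameters for which it is not injective form a $\sigma$-compact set, so Fubini's theorem applies. For $m=0$ the claim says that $E$ has at least two points, which is true. For $m\ge1$, choose $\beta$ with $m-1<\beta<\dim E-1$. By Lemma~\ref{lem:neuron}, for almost every $\omega_1$ some fiber $E_{\omega_1,u}$ has dimension greater than $m-1$. By induction, for almost every $(\omega_2,\dots,\omega_m)$, two distinct points of this fiber agree in the remaining coordinates as well.
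\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), fix $n_1,n_2\ge0$, and let $A\subset\X^{n_1}\times\X^{n_2}$ consist of the pairs of tuples that represent distinct multisets. Then $\dim A=0$. By Lemma~\ref{lem:indep}(ii), the function $G:=\sum_{i\le n_1}f_\theta^1(x_i)-\sum_{i\le n_2}f^1_\theta(x_i')$ satisfies the hypothesis of Lemma~\ref{lem:witness}. Apply that lemma with $m=1$, and take the union of the exceptional sets over all $n_1,n_2$. This union has dimension at most $P-1$, and $h_\theta$ is injective for $\theta$ outside it. Take $\phi=g\circ h_\theta^{-1}$ on $h_\theta(\Q)$, extended arbitrarily.

For (b), the product inequality shows that $\dim\X^n$ is unbounded. So some $\X^{n_0}$ contains a compact set of dimension at least $1$. The union $A\subset\X$ of its $n_0$ projections to $\R^d$ is compact and has $\dim A^{n_0}\ge1$. A final affine map preserves equality of sums over multisets of equal size, so we may omit it. It suffices to prove the following claim.

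\smallskip
\emph{Let $A$ be a compact subset of a Euclidean space with $\dim A^{n_0}\ge1$. For almost every network on that space with $L$ layers of given widths, the last being $m$, two distinct multisets of $A$ of size $n=2^{L-1}(m+1)n_0$ have the same sum.}
\smallskip

We use induction on $L$. For $L=1$ we have $\dim A^n\ge m+1$, and Theorem~\ref{thm:bounded}(b) applies.

Let $L>1$. Since $\dim A^{2n_0}\ge2$, the covering argument in the previous proof gives $j\le2n_0$ and a compact set $E\subset A^j$ of tuples with distinct entries such that $\dim E>1$. Let $v$ be the first layer, and let $\omega$ be the parameters of its first neuron. By Lemma~\ref{lem:neuron}, for almost every $v$ the set $H(E,\omega)$ has positive Lebesgue measure. It lies in a linear image of $v(A)^j$, so $\dim v(A)^{2n_0}\ge1$.

Now apply the claim to $v(A)$, with $2n_0$ and $L-1$ in place of $n_0$ and $L$. For almost every choice of the remaining layers, two distinct multisets of $v(A)$ of size $n$ have the same sum. Any lifts of them to $A$ are distinct, and have the same sum under the whole network. The set of parameters with such a collision is $\sigma$-compact, so Fubini's theorem completes the induction.
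\end{proof}

We next treat the update used in graph isomorphism networks, extending \citep[Theorem~2.3]{sarkar} to thin sets. We also identify exactly which values of the parameter $\epsilon$ are possible.

\begin{theorem}
\label{thm:gin}
Let $\X$ be thin and fix an architecture with one output. Define $\tilde h(c,X):=\epsilon f_\theta(c)+h_\theta(X)$ on $\X\times\Q$.
\begin{enumerate}[(a)]
\item If $h_\theta$ is injective on $\Q$, then $\tilde h$ is injective for all $\epsilon$ outside a set of dimension zero.
\item If $\epsilon\notin\mathbb{Z}$, then $\tilde h$ is injective for all $\theta$ outside a set of dimension at most $P-1$. If $\epsilon\in\mathbb{Z}$ and $|\X|\ge2$, then no function in place of $f_\theta$ makes $\tilde h$ injective.
\item The image of $\tilde h$ is thin.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), suppose distinct pairs $(c_1,X_1)$ and $(c_2,X_2)$ collide. Injectivity of $h_\theta$ gives first $c_1\ne c_2$ and then $f_\theta(c_1)\neq f_\theta(c_2)$. Hence
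\[
\epsilon=\frac{h_\theta(X_2)-h_\theta(X_1)}{f_\theta(c_1)-f_\theta(c_2)}.
\]
These quotients lie in countably many locally Lipschitz images of subsets of powers of $\X$, so they form a set of dimension zero.

For (b), associate to $(c,X)$ the signed measure $\epsilon\delta_c+\sum_{x\in X}\delta_x$. If $\epsilon\notin\mathbb{Z}$, then $c$ is its only point of non-integer mass, so distinct pairs have distinct measures. By Lemma~\ref{lem:indep}(ii), the difference $\tilde h(c_1,X_1)-\tilde h(c_2,X_2)$ is then a nonzero function of $\theta$. Apply Lemma~\ref{lem:witness} with $m=1$ for each pair of sizes. If $\epsilon\in\mathbb{Z}$, take $c_1\ne c_2$, and let $Y_i$ consist of $|\epsilon|$ copies of $c_i$. The pairs $(c_1,Y_2),(c_2,Y_1)$ collide if $\epsilon\ge0$, and the pairs $(c_1,Y_1),(c_2,Y_2)$ collide if $\epsilon<0$.

For (c), each power of the image is a countable union of locally Lipschitz images of powers of $\X$.
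\end{proof}

As before, every function on $\X\times\Q$ factors through an injective $\tilde h$. By (c), the theorem can be applied again in each later round of message passing. If $\X$ is Borel and not thin, then fixing $c$ and using Theorem~\ref{thm:main}(b) shows that for almost every $\theta$ no $\epsilon$ works.

\section{Proof of the slicing lemma}
\label{sec:slicing}

The methods of this section come from the theory of restricted projections. For linear projections along a nondegenerate curve, preservation of dimension is proved in \citep{ggw}, and positivity of measure in \citep{harris,jeonoh}. Nonlinear families are studied in \citep{zahl}. Lemma~\ref{lem:poly} is a polynomial model of the local smoothing estimate in \citep[Proposition~5.2]{cgy}, and its proof uses the iteration idea of \citep{ps}. Deducing the size of slices from bounds on projected measures follows an idea in \citep{mattila}. We give full proofs from the following theorem of \citep{bdg}; for this formulation see \citep[Theorem~1.2 and Lemma~3.6]{glyz}.

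\begin{theorem}[Decoupling]
\label{thm:bdg}
Let $k\ge1$, $p=k(k+1)$ and $\delta>0$. Divide $[0,1]$ into $K$ equal intervals $J$, where $K$ is a power of two. If each $u_J\in L^p(\R^k)$ has Fourier support within distance $K^{-k}$ of $\{(t,t^2,\dots,t^k):t\in J\}$, then
\[
\Big\|\sum_Ju_J\Big\|_p\le C_{k,\delta}K^\delta\Big(\sum_J\|u_J\|_p^2\Big)^{1/2}.
\]
\end{theorem}

By H\"older's inequality, after renaming $\delta$, this gives
\begin{equation}
\label{eq:dec}
\Big\|\sum_Ju_J\Big\|_p^p\le C_{k,\delta}K^{\delta+p/2-1}\sum_J\|u_J\|_p^p.
\end{equation}

Say that $g\in L^p([0,1]\times\R)$ has \emph{spectrum} in a compact set $\Xi$ if almost every $g(t,\cdot)$ has Fourier support in $\Xi$. If $\Xi\subset[-2R,2R]$, then $g(t,\cdot)$ is smooth, and Bernstein's inequality gives $\|\partial_y^jg(t,\cdot)\|_\infty\le C_jR^{j+1/p}\|g(t,\cdot)\|_p$. For $a=(a_0,\dots,a_k)$ define
\[
T_kg(a):=\int_0^1g(t,a_0+a_1t+\dots+a_kt^k)\,dt.
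\]
Translating $T_kg$ amounts to replacing $g(t,y)$ by $g(t,y+\pi(t))$ for a polynomial $\pi$. This \emph{shear} preserves the norm and the spectrum of $g$. So the bounds below also hold on all translates of the regions in which they are stated.

\begin{lemma}
\label{lem:poly}
Let $k\ge1$, $k(k+1)\le p<\infty$ and $\delta>0$, and let $\Xi\subset\R\setminus\{0\}$ be compact. There is a $C$ such that for all $R\ge1$ and all $g$ with spectrum in $\Xi$,
\[
\int_{\R\times[-R,R]^k}|T_kg|^p\le CR^\delta\|g\|_p^p.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\int_\R|T_kg|^p\,da_0\le\|g\|_p^p$ for all $a_1,\dots,a_k$ and $p\geq1$. This is the case $k=0$, and we use induction on $k$.

We may assume $p=k(k+1)$. Indeed, let $\hat\psi\in C_c^\infty(\R\setminus\{0\})$ equal $1$ on $\Xi$. The operator $g\mapsto T_k(g*\psi)$, with convolution in $y$, is bounded on $L^\infty$. The Riesz--Thorin theorem then gives all larger $p$ from the case $p=k(k+1)$ with spectrum in the support of $\hat\psi$.

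Let $K\ge2^{k+1}$ be a power of two, to be fixed in terms of $k$ and $\delta$. A smooth partition of unity in frequency splits $g$ into boundedly many pieces of norm at most $C\|g\|_p$, each with spectrum in a positive or negative multiple of
\[
\Xi_0:=[1,\,1+K^{-k}/(2k)].
\]
Dilating $y$ and $a$ changes $R$ only by a constant factor, so we may assume $\Xi=\Xi_0$.

Fix $R$. For $1\le S\le R$, let $V_S:=\R\times[-R,R]^{k-1}\times[-S,S]$. Let $M(S)$ be the least constant such that $\int_{V_S}|T_kg|^p\le M(S)\|g\|_p^p$ for all $g$ with spectrum in $\Xi_0$. Fixing $a_k$, absorbing $a_kt^k$ by a shear, and using the induction hypothesis, we get
\begin{equation}
\label{eq:base}
M(S)\le CSR^\delta.
\end{equation}
We claim that, with $C_1$ depending only on $k$ and $\delta$ and not on $K$,
\begin{equation}
\label{eq:step}
M(S)\le C_1K^\delta M(S/K^k)\qquad\text{for }K^k\le S\le R.
\end{equation}

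For one of the $K$ intervals $J=[t_0,t_0+1/K]$, let $g_J(t,y):=1_J(t)g(t,y)$. Let $\tilde g_J(s,y):=g(t_0+s/K,y)$ for $s\in[0,1]$. Then $\|\tilde g_J\|_p^p=K\|g_J\|_p^p$ and $T_kg_J(a)=K^{-1}T_k\tilde g_J(b)$, where
\[
b_j=K^{-j}\sum_{i=j}^k\binom ij t_0^{i-j}a_i.
\]
The map $a\mapsto b$ has determinant $K^{-k(k+1)/2}=K^{-p/2}$. It sends $V_S$ into $V_{S/K^k}$, because $K\ge2^{k+1}$. Hence
\begin{equation}
\label{eq:rescale}
\int_{V_S}|T_kg_J|^p\le K^{1-p/2}M(S/K^k)\|g_J\|_p^p,
\end{equation}
and by a shear the same bound holds on each translate of $V_S$.

Fix a Schwartz function $\eta$ on $\R^k$ with $|\eta|\ge1$ on $[-1,1]^k$ and Fourier support in the ball of radius $1/2$ about $0$. For fixed $a_0$, put
\[
u_J(a_1,\dots,a_k):=\eta(a_1/R,\dots,a_{k-1}/R,a_k/S)\,T_kg_J(a).
\]
The second factor has Fourier support in $\{\xi(t,\dots,t^k):\xi\in\Xi_0,\ t\in J\}$. The first has Fourier support within $1/(2S)\le K^{-k}/2$ of the origin. So (\ref{eq:dec}) applies to the $u_J$, and we integrate it over $a_0$. The left side is then at least $\int_{V_S}|T_kg|^p$. On the right side, tile $\R^{k+1}$ by translates of $V_S$, and use (\ref{eq:rescale}) and the decay of $\eta$. The factors $K^{p/2-1}$ and $K^{1-p/2}$ cancel, and $\sum_J\|g_J\|_p^p=\|g\|_p^p$. This proves (\ref{eq:step}).

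Now fix $K$ with $K^\delta\ge C_1$. Starting from $S=R$, apply (\ref{eq:step}) until $1\le S<K^k$, and then apply (\ref{eq:base}). There are at most $\log R/\log K$ steps, so $M(R)\le CR^{3\delta}$. Since $\delta$ was arbitrary, the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:density}
Let $E\subset[-1,1]^k$ be compact, and let $\mu$ be an $\alpha$-Frostman measure on $E$ with $\alpha>1$. Let $F:E\times[0,1]\to\R$ satisfy (\ref{eq:jets}), and suppose that for each $j\ge0$ the derivative $\partial_t^jF$ is continuous and bounded in absolute value by $A_j$. Then the image of $dt\times\mu$ under $(t,z)\mapsto(t,F(z,t))$ has a density $\varrho$ with
\[
\iint\varrho^q\le C\mu(E).
\]
Here $q>1$ and $C$ depend only on $k,N,c,\alpha$ and the $A_j$.
\end{lemma}

\begin{proof}
Put $\tau:=(\alpha-1)/(2\alpha N)$. Choose an integer $D\ge N$ with $\tau(D+1)\ge3$, and let $p:=D(D+1)$ and $q:=p/(p-1)$. Define $Ug(z):=\int_0^1g(t,F(z,t))\,dt$. We first show that there is a $\gamma>0$ such that
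\begin{equation}
\label{eq:decay}
\int|Ug|^p\,d\mu\le CR^{-\gamma}\|g\|_p^p
\end{equation}
whenever $R\ge1$ and $g$ has spectrum in $\{R/2\le|\xi|\le2R\}$.

Divide $[0,1]$ into $\ell:=\lceil R^\tau\rceil$ equal intervals. For one of them, $J=[t_0,t_0+1/\ell]$, put $\tilde g_J(s,y):=g(t_0+s/\ell,y)$, and define $a:E\to\R^{D+1}$ by
\[
a_j(z):=\frac{\partial_t^jF(z,t_0)}{j!\,\ell^j},\qquad 0\le j\le D.
\]
For $s\in[0,1]$, the polynomial $\sum_ja_j(z)s^j$ differs from $F(z,t_0+s/\ell)$ by at most $C\ell^{-D-1}\le CR^{-3}$. Bernstein's inequality therefore gives
\begin{equation}
\label{eq:taylor}
\Big|\ell\int_Jg(t,F(z,t))\,dt-T_D\tilde g_J(a(z))\Big|\le CR^{-1}\|\tilde g_J\|_p.
\end{equation}
Let $\nu$ be the image of $\mu$ under $a$. It is supported in a cube that depends only on $A_0,\dots,A_D$. By (\ref{eq:jets}), we have $|a(z)-a(z')|\ge c\,\ell^{-N}|z-z'|/N!$. So every ball of radius $1/R$ has $\nu$-measure at most
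\begin{equation}
\label{eq:ball}
C(\ell^N/R)^\alpha\le CR^{-(\alpha+1)/2}.
\end{equation}

Fix a Schwartz function $\eta$ on $\R^{D+1}$ with compact Fourier support and $|\eta|\ge1$ on that cube, and let $u:=\eta\,T_D\tilde g_J$. Apply Lemma~\ref{lem:poly} to $\tilde g_J(s,y/R)$ and rescale. This shows that the integral of $|T_D\tilde g_J|^p$ over any unit cube is at most $CR^{-(D+1)}R^{\delta}R\,\|\tilde g_J\|_p^p$. Hence $\|u\|_p^p\le CR^{\delta-D}\|\tilde g_J\|_p^p$.

The Fourier support of $u$ lies in a ball of radius $CR$ about $0$. Thus $u=u*\chi_R$, where $\chi_R(a)=R^{D+1}\chi(Ra)$ for a fixed Schwartz function $\chi$, and H\"older's inequality gives $|u|^p\le C|u|^p*|\chi_R|$. With (\ref{eq:ball}), this yields
\[
\int|T_D\tilde g_J|^p\,d\nu\le CR^{D+1-(\alpha+1)/2}\|u\|_p^p\le CR^{\delta-(\alpha-1)/2}\|\tilde g_J\|_p^p.
\]
Take $\delta=(\alpha-1)/4$, combine this with (\ref{eq:taylor}) and $\mu(E)\le C$, and average over $J$ using Jensen's inequality. The average of $\|\tilde g_J\|_p^p$ is $\|g\|_p^p$, so (\ref{eq:decay}) holds with $\gamma=\min(\delta,1)$.

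Now let $g$ be smooth and compactly supported. A dyadic partition of unity in frequency writes $g$ as a uniformly convergent sum $\sum_{i\ge0}g_i$ with $\|g_i\|_p\le C\|g\|_p$. Here $g_0$ has spectrum in $[-2,2]$, and $g_i$ has spectrum in $\{2^{i-1}\le|\xi|\le2^{i+1}\}$ for $i\ge1$. Bernstein's inequality for $g_0$ and (\ref{eq:decay}) for the other terms give $\|Ug\|_{L^p(\mu)}\le C\|g\|_p$. By H\"older's inequality,
\[
\Big|\iint g(t,F(z,t))\,dt\,d\mu(z)\Big|\le C\mu(E)^{1/q}\|g\|_p,
\]
and the lemma follows by duality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slicing}]
We may assume $I=[0,1]$. Choose $\alpha$ with $\beta+1<\alpha<\dim E$, and a nonzero $\alpha$-Frostman measure $\mu$ on $E$.

Let $\Delta$ be a half-open dyadic cube of side $r=r_\Delta\le1$ that meets $E$, and pick $z_\Delta\in E\cap\Delta$. On the set $(E\cap\overline\Delta-z_\Delta)/r\subset[-1,1]^k$, consider the function
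\[
F_\Delta(y,t):=\frac{F(z_\Delta+ry,t)-F(z_\Delta,t)}{r},
\]
and the image of $r^{-\alpha}\mu|_\Delta$ under $z\mapsto(z-z_\Delta)/r$. This measure is $\alpha$-Frostman. The function $F_\Delta$ satisfies (\ref{eq:jets}) with the same $N$ and $c$, and by the mean value theorem each of its $t$-derivatives is bounded independently of $\Delta$. So Lemma~\ref{lem:density} applies with constants independent of $\Delta$. Undoing the scaling, the image of $dt\times\mu|_\Delta$ under $(t,z)\mapsto(t,F(z,t))$ has a density $\varrho_\Delta$ with
\begin{equation}
\label{eq:cubes}
\iint\varrho_\Delta^q\le Cr^{(\alpha-1)q+1}\,r^{-\alpha}\mu(\Delta)=Cr^{(\alpha-1)(q-1)}\mu(\Delta).
\end{equation}
Put $\varrho_\Delta=0$ if $\Delta$ misses $E$, and let $\varrho$ be the sum of $\varrho_\Delta$ over the cubes of side $1$. Write $E_{t,u}:=\{z\in E:F(z,t)=u\}$. For almost every $(t,u)$ the following hold.
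\begin{enumerate}[(i)]
\item Each $\varrho_\Delta(t,u)$ is the sum of $\varrho_{\Delta'}(t,u)$ over the dyadic children $\Delta'$ of $\Delta$.
\item If $\varrho_\Delta(t,u)>0$, then $\overline\Delta$ meets $E_{t,u}$.
\item $\sum_\Delta r_\Delta^{-\beta(q-1)}\varrho_\Delta(t,u)^q<\infty$, where the sum is over all dyadic cubes of side at most $1$.
\end{enumerate}
The first two follow from the definition of $\varrho_\Delta$. The sum in (iii) is integrable by (\ref{eq:cubes}), since $\beta<\alpha-1$. Also $\int\varrho(t,u)\,du=\mu(E)>0$ for almost every $t$. It therefore suffices to show that $\Hm^\beta(E_{t,u})>0$ whenever (i)--(iii) hold and $\varrho(t,u)>0$. Fix such a pair $(t,u)$, and evaluate all densities there.

Call $\Delta$ \emph{heavy} if $\varrho_\Delta>r_\Delta^\beta$. In that case $\varrho_\Delta\le r_\Delta^{-\beta(q-1)}\varrho_\Delta^q$. By (iii), there is an $r_0\in(0,1)$ such that the sum of $\varrho_\Delta$ over all heavy cubes of side at most $r_0$ is at most $\varrho/2$.

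Cover the compact set $E_{t,u}$ by finitely many open balls of radii $s_i\le r_0$. Cover the $i$-th ball by at most $5^k$ dyadic cubes with side in $(s_i/2,s_i]$, and let $\mathcal{C}$ be the set of all these cubes. By (ii), every sufficiently small cube with $\varrho_\Delta>0$ lies in the union of the balls, and hence inside a member of $\mathcal{C}$. By (i),
\[
\varrho\le\sum_{\Delta\in\mathcal{C}}\varrho_\Delta\le\frac\varrho2+5^k\sum_is_i^\beta.
\]
So $\sum_is_i^\beta\ge5^{-k}\varrho/2$ for every such cover, and $\Hm^\beta(E_{t,u})>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amir}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym.
Neural injective functions for multisets, measures and graphs via a finite witness theorem.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.06529.

\bibitem{bdg}
J.~Bourgain, C.~Demeter, and L.~Guth.
Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three.
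\emph{Ann. of Math.}, 184:633--682, 2016.

\bibitem{bravo}
C.~Bravo, A.~Kozachinskiy, and C.~Rojas.
On dimensionality of feature vectors in MPNNs.
In \emph{International Conference on Machine Learning}, 2024.

\bibitem{cgy}
M.~Chen, S.~Guo, and T.~Yang.
A multi-parameter cinematic curvature. arXiv:2306.01606, 2023.

\bibitem{erdos}
P.~Erd\H{o}s.
Representations of real numbers as sums and products of Liouville numbers.
\emph{Michigan Math. J.}, 9:59--60, 1962.

\bibitem{ggw}
S.~Gan, S.~Guo, and H.~Wang.
A restricted projection problem for fractal sets in $\R^n$. arXiv:2211.09508, 2022.

\bibitem{glyz}
S.~Guo, Z.~K. Li, P.-L. Yung, and P.~Zorin-Kranich.
A short proof of $\ell^2$ decoupling for the moment curve.
\emph{Amer. J. Math.}, 143, 2021. arXiv:1912.09798.

\bibitem{harris}
T.~L.~J. Harris.
Length of sets under restricted families of projections onto lines. arXiv:2208.06896, 2022.

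\bibitem{jeonoh}
S.~Jeon and C.~Oh.
Positive measure for restricted projections along smooth non-degenerate curves. arXiv:2608.21822, 2026.

\bibitem{joshi}
C.~K. Joshi, C.~Bodnar, S.~V. Mathis, T.~Cohen, and P.~Li\`o.
On the expressive power of geometric graph neural networks.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem{mathe}
A.~M\'ath\'e.
Sets of large dimension not containing polynomial configurations.
\emph{Adv. Math.}, 316:691--709, 2017.

\bibitem{mattilabook}
P.~Mattila.
\emph{Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\bibitem{mattila}
P.~Mattila.
Hausdorff dimension of intersections with planes and general sets.
\emph{J. Fractal Geom.}, 8:389--401, 2021.

\bibitem{ps}
M.~Pramanik and A.~Seeger.
$L^p$ regularity of averages over curves and bounds for associated maximal operators.
\emph{Amer. J. Math.}, 129:61--103, 2007.

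\bibitem{sarkar}
R.~Sarkar.
An improvement to a result about graph isomorphism networks using the prime factorization theorem.
arXiv preprint, 2022.

\bibitem{sauer}
T.~Sauer, J.~A. Yorke, and M.~Casdagli.
Embedology. \emph{J. Stat. Phys.}, 65:579--616, 1991.

\bibitem{syed}
A.~Syed, A.~Nambiar, and J.~W. Siegel.
Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

\bibitem{vonneumann}
J.~von Neumann.
Ein System algebraisch unabh\"angiger Zahlen.
\emph{Math. Ann.}, 99:134--141, 1928.

\bibitem{wagstaff}
E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, I.~Posner, and M.~A. Osborne.
On the limitations of representing functions on sets.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem{xu2018how}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks?
In \emph{International Conference on Learning Representations}, 2019.

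\bibitem{zahl}
J.~Zahl.
On maximal functions associated to families of curves in the plane. arXiv preprint, 2023.

\end{thebibliography}

\end{document}
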